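# Efficient Low-Rank Matrix Bandits Must Pay for Small Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit with $d\times d$ matrix arms and a rank-$r$ parameter can be learned with regret $\widetilde O(d^{3/2}\sqrt{rT})$ in exponential time. On well-conditioned arm sets, the known polynomial-time methods reach this rate only up to a factor $1/\sigma$, where $\sigma$ is the smallest nonzero singular value of the parameter. We show that the dependence on $\sigma$ cannot be removed, under either of two average-case hardness assumptions, even when the arm set is the union of a Frobenius ball and one ellipsoid. One step of the proofs conceals two prioritized objectives in one low-rank reward and applies the two-objective case of the scalarization inequality of Xue et al. (2026). If detecting a mixture of two thin Gaussians is hard with subquadratically many samples, every efficient learner has regret $d^{2-o(1)}\sqrt T$ already at rank two. If learning parity with noise requires time $2^{n^\beta}$ for some $\beta>2/3$, every efficient learner exceeds $d^{3/2}\sqrt{rT}$ by a superpolylogarithmic factor. We also give an efficient algorithm whose regret grows only as $\sigma^{-1/4}$.

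## 1 Introduction

Matrix bandits model repeated decisions whose value depends on interactions between two groups of features. A learner plays a matrix $X_t\in\mathbb R^{d\times d}$ and observes a noisy value of $\langle X_t,\Theta\rangle$. Treating $\Theta$ as a vector gives regret $\widetilde O(d^2\sqrt T)$ (Abbasi-Yadkori et al., 2011). The purpose of assuming that $\Theta$ has small rank $r$ is to improve on this bound.

Lu et al. (2021) gave two ways to do so. Their algorithm LowLOC has regret $\widetilde O(d^{3/2}\sqrt{rT})$ on every arm set, but it enumerates an exponentially large net. Their efficient algorithm LowESTR first estimates the row and column subspaces of $\Theta$, following Jun et al. (2019). On well-conditioned arm sets it has regret $\widetilde O(d^{3/2}\sqrt{rT}/\sigma)$, where $\sigma$ is a lower bound on the $r$-th singular value.

Later efficient methods either retain the factor $1/\sigma$ or have regret of order $T^{2/3}$ (Kang et al., 2022; Jang et al., 2024; Xue et al., 2026). The factor looks like an artifact of subspace estimation. A small singular value barely changes the rewards, and a well-conditioned arm set allows efficient estimation of $\Theta$ whatever its spectrum. This leaves the following question open:

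*Can an efficient learner attain regret $\widetilde O(d^{3/2}\sqrt{rT})$ on well-conditioned arm sets, with no dependence on the smallest singular value?*

We answer it negatively by a reduction, one step of which is related to multi-objective learning. Xue et al. (2026) show that a geometrically weighted sum of prioritized objectives controls the regret of each of them, and they use this to design an algorithm. The same fact means that a scalar problem with widely separated singular values can force a learner to respect priorities. We let the first priority confine the learner to a face of the arm set, and we place a computationally hard problem on that face. The paper makes four contributions.

- **A lexicographic reduction.** We turn a low-regret learner into a test for whether the arm set encodes a given sign vector. The test never needs the low-rank parameter.
- **Hardness at rank two.** Under a Gaussian mixture conjecture, no efficient learner has regret $d^{2-\varepsilon}\sqrt T$ when $r=2$ and $\sigma=d^{-7}$. Ignoring the rank is then essentially optimal.
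- **Hardness from LPN or LWE.** Under subexponential hardness of either problem, the rate $\widetilde O(d^{3/2}\sqrt{rT})$ is unattainable in polynomial time. This proof uses many geometrically weighted levels.
- **An improved algorithm.** Unconditionally, regret $\widetilde O\big((d^{3/2}r^{1/2}+d^{13/8}(r/\sigma)^{1/4})\sqrt T\big)$ is efficiently attainable.

## 2 Related Work

Three lines of work bear on our results.

**Matrix Bandits.** Subspace exploration followed by anisotropic regularization is due to Jun et al. (2019). It has been extended to generalized linear rewards (Kang et al., 2022) and optimized designs (Jang et al., 2024). Liu et al. (2026) study unknown link functions. Better rates are known on special arm sets such as balls (Lattimore and Hao, 2021; Huang et al., 2021). Making informative arms costly is a known device in statistical lower bounds (Hao et al., 2020), and our first priority plays that role. We know of no earlier computational lower bound on the regret of low-rank bandits.

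**Lexicographic Bandits.** Prioritized objectives were studied by Tekin and Turgay (2018) and Hüyük and Tekin (2021). Xue et al. (2026) combine them with low-rank models and prove the scalarization inequality that we use. They do not consider computational lower bounds.

**Computational Gaps.** Hardness results for offline problems include sparse regression (Zhang et al., 2014; Gupte et al., 2024) and matrix completion (Hardt et al., 2014). Closest to our rank-two construction are Buhai et al. (2024) and Kelner et al. (2024), who obtain hard prediction problems from a hidden near-dependence among features. Our second construction borrows three known ingredients:

- polynomial approximation of parity or a periodic function on typical inputs (Daniely, 2016; Tiegel, 2023);
- storage of sparse corrections in low-rank factors (Jain et al., 2021);
- induced matchings obtained from spheres (Behrend, 1946; Ruzsa and Szemerédi, 1978).

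## 3 Preliminaries

This section fixes the model and states the assumptions.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\langle A,B\rangle=\operatorname{trace}(A^\top B)$ and $\operatorname{sgn}(0)=1$. The $j$-th singular value of $A$ is $\sigma_j(A)$, and $\|A\|_F$, $\|A\|_{\rm op}$, $\|A\|_{\rm nuc}$ are the usual norms. We put $\|A\|_V^2=\operatorname{vec}(A)^\top V\operatorname{vec}(A)$. The symbol $\widetilde O$ hides powers of $\log(dT)$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

**Learning Model.** An instance consists of a horizon $T$, a compact set $\mathcal X$ of $d\times d$ matrices of Frobenius norm at most one, and a parameter $\Theta$ with
$$\|\Theta\|_F\le1,\qquad \operatorname{rank}\Theta=r,\qquad \sigma_r(\Theta)\ge\sigma .$$
The learner knows $\mathcal X,T,r,\sigma$. In round $t$ it plays $X_t\in\mathcal X$ and observes $y_t=\langle X_t,\Theta\rangle+\eta_t$, where $\eta_t$ is conditionally $1$-sub-Gaussian. Its regret is
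$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{X\in\mathcal X}\langle X,\Theta\rangle-\langle X_t,\Theta\rangle\Big).$$
Our lower bounds use rewards in $\{\pm1\}$.

**Arm Sets and Efficiency.** Let $B=(B_1,\dots,B_D)$ be rational $d\times d$ matrices with zero first row and column and $\|B_i\|_F\le1$. Define
$$\mathcal X(B)=\{X:\|X\|_F\le\tfrac14\}\ \cup\ \{F(x):\|x\|_2^2\le D\},\qquad F(x)=\frac12e_1e_1^\top+\frac1{2D}\sum_{i=1}^Dx_iB_i. \tag{1}$$
We call these two disjoint parts the *ball* and the *face*. Since $\|x\|_1\le D$, all arms have norm at most one. In our instances $B$ has bit length $\operatorname{poly}(d)$.

A randomized learner is *efficient* if it outputs rational arms in time polynomial in $T$ and the length of its input. Optimization over (1) is no obstacle. An optimistic score $\langle X,A\rangle+\|X\|_{V^{-1}}$ can be maximized to inverse-polynomial accuracy by gridding the linear term and solving a trust-region problem on each slice. We ignore the exponentially small errors caused by reading real samples and flipping biased coins with polynomially many bits.

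The first assumption is used for the upper bound. Every set (1) satisfies it through the uniform distribution on the ball.

**Assumption 1 (Well-conditioned arms).** The learner can sample from a distribution on $\mathcal X$ with $\mathbb E[\operatorname{vec}(X)\operatorname{vec}(X)^\top]\succeq c_0d^{-2}I$, for a constant $c_0>0$.

Each lower bound uses one of the next two assumptions. The *advantage* of a test is the difference between its acceptance probabilities under the two hypotheses.

**Assumption 2 (Thin Gaussian mixtures).** Let $\tau=n^{-5}$, and let $u$ be a hidden uniformly random unit vector in $\mathbb R^n$. A mixture sample is
$$a=\zeta u+(I-uu^\top)g,\qquad \zeta=\sqrt{1-\tau^2}\,\xi+\tau g',$$
where $g\sim N(0,I_n)$, $g'\sim N(0,1)$ and the uniform sign $\xi$ are independent. For every $\varepsilon>0$, no polynomial-time test distinguishes $\lceil n^{2-\varepsilon}\rceil$ mixture samples from samples of $N(0,I_n)$ with advantage $1/8$ for all large $n$.

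This is the testing form of the conjecture of Davis et al. (2021), at inverse-polynomial thickness. Low-degree lower bounds support it (Mao and Wein, 2021). The known lattice attacks need zero or exponentially small thickness (Zadik et al., 2022; Diakonikolas and Kane, 2022).

**Assumption 3 (Noisy linear equations with exponent $\beta$).** There are an efficiently computable even modulus $Q\le\operatorname{poly}(n)$ and an efficiently samplable noise $e\in\mathbb Z_Q$ with $\mathbb E\cos(2\pi e/Q)\ge1/2$ such that the following holds. Let $s$ be a hidden uniform element of $\{0,1\}^n$. No test running in time $2^{n^\beta}$ distinguishes samples $(a,\langle a,s\rangle+e)$, with $a$ uniform in $\mathbb Z_Q^n$, from uniform samples with advantage $n^{-2}$ for all large $n$.

For $Q=2$ and noise rate $1/4$, this is learning parity with noise (LPN), whose best known algorithm takes time $2^{O(n/\log n)}$ (Blum et al., 2003). For polynomial $Q$ it includes learning with errors (LWE) with binary secrets; see Brakerski et al. (2013) for the relation to standard LWE.

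**Auxiliary Tool: Geometric Scalarization.** Let $X_*$ be lexicographically optimal for $m$ objectives, and let $\Delta_j(X)$ be the value of $X_*$ minus that of $X$ in objective $j$. Suppose that $-\Delta_i(X)\le w\max_{j<i}\Delta_j(X)$ for all $X$ and all $i\ge2$. Then Xue et al. (2026, Lemma 5) prove
$$\sum_{j=1}^m(1+w)^{m-j}\Delta_j(X)\ \ge\ \max_{j\in[m]}\Delta_j(X). \tag{2}$$

## 4 Reductions and Algorithm

We begin with the test shared by both lower bounds. Two encoders then supply its inputs, and the last subsection gives the upper bound. All proofs are in the appendix.

### 4.1 A Reward with Two Priority Levels

For integers $D\ge400$ and $K\ge1$, set
$$T=K^4D^6,\qquad \lambda=\frac1{4K^2D^2},\qquad\text{so that}\quad\lambda\sqrt T=\frac D4. \tag{3}$$
For $\theta\in\{\pm1\}^D$, call $(\theta,B)$ *valid* if some matrix $W$ with zero first row and column satisfies
$$\operatorname{rank}W=r-1,\quad \|W\|_F\le K,\quad \lambda\sigma_{r-1}(W)\ge\sigma,\quad \max_i|\langle B_i,W\rangle-\theta_i|\le\frac1{2D}. \tag{4}$$
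A valid pair defines an instance with arm set $\mathcal X(B)$ and parameter
$$\Theta=2\Theta_1+\Theta_2,\qquad \Theta_1=\tfrac14e_1e_1^\top,\quad \Theta_2=\lambda W. \tag{5}$$
Indeed, $\Theta$ is block diagonal, with rank $r$, norm at most one and $\sigma_r(\Theta)\ge\sigma$.

All face arms tie in the first objective, and the second rewards them for agreeing with $\theta$. Ball arms could reveal $W$, but the first objective makes them too costly. Algorithm 1 therefore imitates the instance using $\theta$ alone. It enforces the learner's time bound and replaces a missing or illegal arm by $0$.

> **Algorithm 1: Test$(\theta,B)$**
>
> 1. Start the learner on $\mathcal X(B),T,r,\sigma$.
> 2. For $t=1,\dots,T$:
>    - Receive $X_t$. If it is on the face, let $x_t$ be the minimum-norm solution of $F(x)=X_t$. Otherwise let $x_t=0$.
>    - Return a reward in $\{\pm1\}$ with mean $\frac12(X_t)_{11}+\frac{\lambda}{2D}\langle x_t,\theta\rangle$.
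> 3. Let $L$ be the fraction of pairs $(t,i)$ with $\operatorname{sgn}(x_{t,i})\ne\theta_i$. Accept with probability $1-L$.

### 4.2 Rank Two: The Mixture Encoder

A mixture sample nearly satisfies $\langle aa^\top-I,uu^\top\rangle=0$, an equation that is linear in a rank-one matrix. We write one sign into its residual by rescaling the sample slightly. Given samples $a_1,\dots,a_D$, put $d=n+1$ and
$$B_i=\frac1{4n}\operatorname{diag}\Big(0,\ (1+n^{-2}\theta_i)a_ia_i^\top-I_n\Big). \tag{6}$$
We round the entries to multiples of $2^{-n}$, and replace $B_i$ by $0$ if its Frobenius norm exceeds one.

**Theorem 1.** *Let Assumption 2 hold and fix $\varepsilon\in(0,1)$. For every efficient learner and infinitely many $d$, there is an instance with an arm set of the form (1), $r=2$, $\sigma=d^{-7}$ and $T\le d^{24}$ on which*
$$R(T)\ge d^{2-\varepsilon}\sqrt T .$$

**Remark 1.** On these instances LowLOC has regret $\widetilde O(d^{3/2}\sqrt T)$, and the efficient algorithm that ignores the rank has regret $\widetilde O(d^2\sqrt T)$. The exponent $2$ is therefore optimal. Any efficient guarantee $\widetilde O(d^a\sigma^{-b}\sqrt T)$ must have $a+7b\ge2$, so every exponent $a<2$ costs a power of $1/\sigma$. The obstruction is specific to cumulative regret. By Lemma 5 below, $T$ rounds of pure exploration efficiently find an arm with gap $\widetilde O(d^{3/2}/\sqrt T)$ on the same instances.

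### 4.3 Many Priority Levels: The Cascade Encoder

Assumption 3 supplies no equation as accurate as (4) requires. It only lets us decode a message linearly to constant accuracy, apart from rare outliers. We gain accuracy by stacking $n$ levels with weights proportional to $(1+w)^{n-j}$, where $w=1/3$. Each level encodes the error left by its predecessors, under a fresh key.

Fix $\alpha\in(2/3,\beta)$ and put
$$h=\lceil n^\alpha\rceil,\qquad q=18(h+1),\qquad N=(n+1)^q .$$
The degree-$q$ Taylor polynomial of $\cos\pi y$ has error at most $(\pi(h+1))^{q+1}/(q+1)!\le2^{-q}$ on $|y|\le h+1$. Its coefficients have absolute sum at most $\cosh\pi<12$. Rounding them toward zero to $\operatorname{poly}(n)$ bits gives $P(y)=\sum_{l\le q}P_ly^l$ with
$$\sum_l|P_l|\le12,\qquad |P(y)-\cos\pi y|\le\tfrac1{16}\quad\text{for }|y|\le h+1. \tag{7}$$

Represent a sample $(a,b)\in\mathbb Z_Q^n\times\mathbb Z_Q$ by the vector $c\in[-1,1]^{n+1}$ congruent to $\frac2Q(a,-b)$ modulo $2$, choosing between $\pm1$ by independent fair coins. Define
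$$\phi(c)=\sum_{l\le q}P_l\,c^{\otimes l}\otimes e_{n+1}^{\otimes(q-l)}\in\mathbb Q^N .$$
For a key $s\in\{0,1\}^n$ and $\bar s=(s,1)$, we have
$$\langle\phi(c),\bar s^{\otimes q}\rangle=P(\langle c,\bar s\rangle),\qquad\|\phi(c)\|_1\le12N. \tag{8}$$
Call the sample an *outlier* for $s$ if $|\langle(c_1,\dots,c_n),s\rangle|>h$. Let $g(c,s)$ be $0$ for outliers and $P(\langle c,\bar s\rangle)$ otherwise.

> **Algorithm 2: Cascade$(\theta)$**
>
> 1. Set $z_{i,1}=\theta_i$ for $i\in[D]$.
> 2. For $j=1,\dots,n$, draw a uniform key $s_j$. Then, for each $i\in[D]$:
>    - Draw $n$ independent samples $(a,\langle a,s_j\rangle+e+\frac Q2\mu)$, each with a fresh bit $\mu$ satisfying $\mathbb E(-1)^\mu=z_{i,j}$.
>    - Let $\Phi_{i,j}$ and $\hat z_{i,j}$ be the averages of $\phi(c)$ and $g(c,s_j)$ over these samples.
>    - Let $z_{i,j+1}$ be $\frac43(z_{i,j}-\hat z_{i,j})$, clipped to $[-1,1]$.
> 3. Output $\Phi_i=(\Phi_{i,1},\dots,\Phi_{i,n})\in\mathbb Q^{nN}$ for $i\in[D]$.

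The matrix $B_i$ holds $\Phi_i$ in a row shared by all indices. It also has one private entry, through which $W$ cancels the outliers of index $i$. Appendix B places the private entries so that these corrections have low rank.

**Theorem 2.** *Let Assumption 3 hold with $\beta\in(2/3,1)$, and fix $0<\gamma<2-1/\beta$. For every efficient learner and infinitely many $d$, there is an instance with an arm set of the form (1), $r\le d\,2^{-(\log d)^\gamma}$, $\sigma=d^{-14}$ and $T\le d^{32}$ on which*
$$R(T)\ \ge\ 2^{-O(\sqrt{\log d})}\,d^2\sqrt T\ \ge\ 2^{(\log d)^\gamma}d^{3/2}\sqrt{rT}.$$

**Remark 2.** Theorem 2 rules out regret $d^{3/2}\sqrt{rT}\cdot\operatorname{polylog}(d,T,1/\sigma)$. Its assumption is better established than that of Theorem 1, but its conclusion is weaker: the rank is $d^{1-o(1)}$ and the gap is subpolynomial. Both theorems also apply to generalized linear models that allow the identity link.

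### 4.4 An Efficient Method: Nuc-LowUCB

Our algorithm keeps the usual two stages. The change is to constrain the block outside the estimated subspaces in nuclear norm. With $C$ a large constant depending only on $c_0$, set
$$T_1=\big\lceil d^{13/8}(r/\sigma)^{1/4}\sqrt T\big\rceil,\qquad S_\perp=\frac{Crd^3\log(dT)}{\sigma T_1},\qquad H=C\big(rd+(S_\perp^2Td)^{1/3}\big)\log(dT).$$

> **Algorithm 3: Nuc-LowUCB**
>
> 1. Play $\min\{T_1,T\}$ independent arms from the distribution in Assumption 1. Let $\widehat\Theta$ be the best rank-$r$ approximation of the least-squares estimate.
> 2. Let $\widehat U_\perp,\widehat V_\perp$ be orthonormal bases for the complements of its top $r$ left and right singular subspaces. Put $\mathcal K=\{A:\|A\|_F\le1,\ \|\widehat U_\perp^\top A\widehat V_\perp\|_{\rm nuc}\le S_\perp\}$.
> 3. For the remaining rounds, renumbered $t=1,2,\dots$:
>    - Let $\widehat\Theta_t$ minimize $\sum_{s<t}(y_s-\langle X_s,A\rangle)^2$ over $A\in\mathcal K$.
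>    - Let $V_t=I+\sum_{s<t}\operatorname{vec}(X_s)\operatorname{vec}(X_s)^\top$.
>    - Play an arm maximizing $\langle X,\widehat\Theta_t\rangle+\sqrt H\|X\|_{V_t^{-1}}$.

The first optimization is convex. The second is the same arm-selection step as in LowESTR, and takes polynomial time on listed finite sets and on the sets (1). Additive accuracy $1/T$ suffices for both.

**Theorem 3.** *Under Assumption 1, Algorithm 3 has regret*
$$R(T)=\widetilde O\Big(\big(d^{3/2}r^{1/2}+d^{13/8}(r/\sigma)^{1/4}\big)\sqrt T\Big).$$

**Remark 3.** At constant rank, the guarantee of LowESTR improves on $d^2\sqrt T$ when $\sigma\ge d^{-1/2+\varepsilon}$. Theorem 3 extends this range to $\sigma\ge d^{-3/2+\varepsilon}$. Under Assumption 2, no efficient method extends it to $d^{-7}$.

## 5 Conclusion and Future Work

Under either hardness assumption, efficient low-rank bandit algorithms cannot dispense with the smallest singular value, even on well-conditioned arm sets. A large singular value acts as a higher priority and makes the informative arms unaffordable. At rank two, under the mixture conjecture, this removes essentially all the benefit of low rank.

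Two quantitative questions remain. We have not located the value of $\sigma$ between $d^{-7}$ and $d^{-3/2}$ at which the benefit disappears. We also do not know whether Assumption 3 alone gives the conclusion of Theorem 1.

## Appendix A: Proof of Theorem 1

**Proof roadmap.** Step 1 shows that Algorithm 1 often rejects when $B$ carries no information about $\theta$. Step 2 uses the scalarization inequality to show that a low-regret learner makes it accept valid pairs. Step 3 applies both facts to the mixture encoder.

We use the following bound twice. For $\{\pm1\}$-valued variables with means $a,b\in[-\frac12,\frac12]$,
$$\mathrm{KL}\le\chi^2=\frac{(a-b)^2}{1-b^2}\le2(a-b)^2. \tag{9}$$
All true and simulated means below lie in this interval, because $\lambda K\le1/4$.

**Step 1: Independent signs.**

**Lemma 1.** *For every learner and every fixed $B$, Algorithm 1 accepts a uniformly random $\theta$ with probability at most $5/8$.*

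*Proof.* This is Assouad's argument. Let $\mathbb P_\theta$ be the law of the simulated history, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. The flip changes the mean in round $t$ by $\lambda|x_{t,i}|/D$. The chain rule, (9) and (3) give
$$\frac1D\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le\frac{2\lambda^2}{D^3}\,\mathbb E_\theta\sum_t\|x_t\|_2^2\le\frac{2\lambda^2T}{D^2}=\frac18 .$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})$ over $i$ is at most $1/4$. For every $t$ and $i$,
$$\mathbb P_\theta(\operatorname{sgn}x_{t,i}\ne\theta_i)+\mathbb P_{\theta^i}(\operatorname{sgn}x_{t,i}\ne-\theta_i)\ge1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i}).$$
Averaging over $\theta,t,i$ gives $2\,\mathbb EL\ge3/4$. $\square$

**Step 2: Valid pairs.**

**Lemma 2.** *Suppose that $(\theta,B)$ is valid and that the learner has $R(T)\le D\sqrt T/128$ on the instance (5). Then Algorithm 1 accepts with probability at least $4/5$.*

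*Proof.* First run the learner on the true instance, defining $x_t$ and $L$ as in Algorithm 1. By (3), the hypothesis reads $R(T)\le\lambda T/32$.

The lexicographic optimum $X_*$ for $(\Theta_1,\Theta_2)$ is a face arm maximizing $\langle X,W\rangle$. In particular, $\langle X_*,W\rangle\ge\langle F(0),W\rangle=0$. Face arms have $\Delta_1=0$ and $\Delta_2\ge0$. Ball arms have $\Delta_1\ge1/16$ and $-\Delta_2\le\lambda K/4\le1/16$. Thus (2) applies with $m=2$ and $w=1$, and each round has regret at least $\max\{\Delta_1,\Delta_2\}$.

The first objective shows that the expected number of ball rounds is at most $16R(T)\le\lambda T/2$.

For the second objective, let $L_t$ be the fraction of wrong signs in $x_t$. Since $\|x_t\|_2\le\|\theta\|_2$,
$$\langle\theta-x_t,\theta\rangle\ge\tfrac12\|\theta-x_t\|_2^2\ge\tfrac12DL_t .$$
Using (4) and $\|\theta-x_t\|_1\le2D$, a face round has
$$\Delta_2(X_t)\ge\lambda\langle F(\theta)-F(x_t),W\rangle\ge\frac\lambda{2D}\big(\langle\theta-x_t,\theta\rangle-1\big)\ge\frac{\lambda L_t}4-\frac\lambda{2D}.$$
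The regret of a ball round also exceeds the last expression, since $1/16\ge\lambda/4$. Summing over rounds gives $\mathbb EL\le1/8+2/D\le0.13$.

Now compare with the simulation. The true and simulated means differ by at most $\lambda/(4D)$ on the face and by at most $\lambda K/4$ on the ball. The chain rule, with expectations under the true law, gives
$$\mathrm{KL}(\text{true}\,\|\,\text{simulated})\le2T\Big(\frac\lambda{4D}\Big)^2+2\cdot\frac{\lambda T}2\Big(\frac{\lambda K}4\Big)^2=\frac1{128}+\frac1{1024}.$$
The two histories are therefore within total variation $0.07$. Since $L\in[0,1]$, its simulated expectation is at most $0.2$. $\square$

**Step 3: The mixture encoder and completion of the proof.**

Take $D=\lceil n^{2-\varepsilon/2}\rceil$, $K=4n^3$, $r=2$ and $\sigma=d^{-7}$. For large $n$,
$$T\le d^{24},\qquad \lambda K=\frac1{16n^3D^2}\ge\sigma,\qquad \frac D{128}\ge d^{2-\varepsilon}.$$
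Suppose the theorem fails for some efficient learner. Then, for all large $n$, it meets the regret hypothesis of Lemma 2 on every valid pair produced by (6).

Given samples $a_1,\dots,a_D$, draw $\theta$ uniformly, form $B$ by (6), and run Algorithm 1. This takes polynomial time.

*Mixture samples.* Let $W=K\operatorname{diag}(0,uu^\top)$. With high probability, every sample has $\|a_i\|_2^2\le2n$ and $|\zeta_i^2-1|\le3\tau\log n$. In that case no $B_i$ is replaced by zero, and before rounding
$$|\langle B_i,W\rangle-\theta_i|=(n^2+\theta_i)\,|\zeta_i^2-1|\le6n^{-3}\log n .$$
Rounding adds at most $Kn2^{-n}$, so the total error is below $1/(2D)$. The pair is valid, and Lemma 2 shows that the test accepts with probability at least $4/5-o(1)$.

*Gaussian samples.* The matrix $B_i$ is a fixed function of $(1+n^{-2}\theta_i)^{1/2}a_i$. Given $\theta_i$, the divergence of this vector from $N(0,I_n)$ is
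$$\tfrac n2\big(n^{-2}\theta_i-\log(1+n^{-2}\theta_i)\big)\le n^{-3}.$$
The total divergence is at most $Dn^{-3}=o(1)$. Hence $(\theta,B)$ is within total variation $o(1)$ of a pair in which $B$ is independent of $\theta$. By Lemma 1, the test accepts with probability at most $5/8+o(1)$.

The advantage exceeds $1/8$ for all large $n$, contradicting Assumption 2. $\square$

## Appendix B: Proof of Theorem 2

**Proof roadmap.** Step 1 writes $\theta$, up to exponentially small error, as a linear function of the published features plus a sparse vector. Step 2 stores sparse data in a low-rank matrix, and Step 3 assembles a valid pair. Step 4 removes the levels from the lowest priority upward to contradict Assumption 3.

Choose $\alpha\in(2/3,\beta)$ with $\gamma<2-1/\alpha$, and set
$$k=\big\lceil\sqrt{\log_2(nN)}\big\rceil,\qquad \mathcal V=[2^k]^k,\qquad \ell=2^{\lfloor h^2/(8n)\rfloor},$$
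$$p=\ell|\mathcal V|,\qquad d=2p+2,\qquad r=n2^k|\mathcal V|+2 .$$
Since $2/3<\alpha<1$,
$$\log d=\Theta(n^\alpha\log n),\qquad \log\ell=\Theta(n^{2\alpha-1}),\qquad k=O(\sqrt{\log d})=o(\log\ell). \tag{10}$$
For large $n$ we thus have $nN\le p$ and $r\le p$. The number $D\le p^2$ is fixed in Step 3.

**Step 1: Accuracy of the cascade.**

Call an index $i$ *bad* if one of its $n^2$ samples is an outlier for the key of its level. Let
$$\psi=\big((3/4)^{j-1}\bar s_j^{\otimes q}\big)_{j\in[n]}\in[0,1]^{nN}.$$

**Lemma 3.** *Given the keys, the indices are bad independently, each with probability at most $\ell^{-2}$. With high probability there are numbers $o_i$, with $|o_i|\le48N$ and $o_i=0$ unless $i$ is bad, such that*
$$|\langle\Phi_i,\psi\rangle+o_i-\theta_i|\le(3/4)^n\qquad\text{for all }i\in[D].$$

*Proof.* Being an outlier depends only on the key and on $c_1,\dots,c_n$. These coordinates are symmetric variables in $[-1,1]$, independent within and across samples and independent of the keys. By Hoeffding's inequality, a sample is an outlier with probability at most $2\exp(-h^2/(2n))$. For large $n$ we have $2n^2\exp(-h^2/(2n))\le\ell^{-2}$, which proves the first claim.

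Condition on $\theta$, the levels before $j$, and $s_j$. Put $\nu=\mathbb E\cos(2\pi e/Q)\in[\frac12,1]$. A sample for $(i,j)$ satisfies
$$\cos(\pi\langle c,\bar s_j\rangle)=(-1)^\mu\cos(2\pi e/Q),$$
and this quantity has mean $\nu z_{i,j}$. By (7) and the outlier bound, $|g(c,s_j)|\le2$ and $|\mathbb Eg(c,s_j)-\nu z_{i,j}|\le1/8$. Hoeffding's inequality gives
$$\mathbb P\big(|\hat z_{i,j}-\nu z_{i,j}|>1/4\big)\le2\exp(-n/512).$$
Since $\log D=o(n)$, with high probability none of these $nD$ events occurs. Then $|z_{i,j}-\hat z_{i,j}|\le(1-\nu)+1/4\le3/4$, so clipping never acts. The recursion telescopes to
$$\theta_i=\sum_{j=1}^n(3/4)^{j-1}\hat z_{i,j}+(3/4)^nz_{i,n+1}.$$
By (8), the sum equals $\langle\Phi_i,\psi\rangle+o_i$, where $o_i$ removes the contributions of the outliers. Each level contributes at most $12N$ before weighting, so $|o_i|\le48N$. $\square$

**Step 2: Low-rank completion of sparse blocks.**

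Divide a $p\times p$ matrix into $\ell\times\ell$ blocks indexed by $\mathcal V^2$.

**Lemma 4.** *There is a set $\mathcal G\subseteq\mathcal V^2$, computable in time $\operatorname{poly}(p)$, with $|\mathcal G|\ge|\mathcal V|^2/(k4^{k+1})$ and the following property. Prescribe the blocks in $\mathcal G$, each with at most $n$ nonzero entries of absolute value at most $M$. Then the other blocks can be filled so that the matrix has rank at most $r-2$ and entries of absolute value at most $rM$.*

*Proof.* For $u,v\in\mathcal V$, the integer $\|u+v\|_2^2$ lies in $[k4^{k+1}]$. Let $\mathcal G$ consist of the pairs giving its most frequent value.

Split $\mathcal G$ into classes $\mathcal G_\omega$ according to $\omega=u-v$. There are at most $2^k|\mathcal V|$ classes, and no two pairs in a class share a block row or a block column. If $(u,v)$ and $(u',v')$ are distinct members of one class, then
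$$u+v'=\tfrac12\big((u+v)+(u'+v')\big).$$
This is the midpoint of two distinct points on a sphere, so $(u,v')\notin\mathcal G$.

Write each prescribed block as $Y_{uv}Z_{uv}^\top$, with factors of size $\ell\times n$. We use one column per nonzero entry, so that $Y_{uv}$ has entries bounded by $M$ and $Z_{uv}$ has entries in $\{0,1\}$. For each class, form $p\times n$ matrices $Y_\omega,Z_\omega$ by placing $Y_{uv}$ in block row $u$ and $Z_{uv}$ in block row $v$, with zeros elsewhere.

The product $Y_\omega Z_\omega^\top$ has the prescribed blocks on $\mathcal G_\omega$. By the midpoint argument, it vanishes on the rest of $\mathcal G$. It has rank at most $n$ and entries bounded by $nM$. The sum over classes is the required completion. $\square$

**Step 3: A valid pair.**

Let $D=\ell^2|\mathcal G|$, and identify $[D]$ with the entries of the blocks in $\mathcal G$. By Lemma 3, a given block contains $n$ or more bad indices with probability at most $\binom{\ell^2}{n}\ell^{-2n}\le1/n!$. With high probability no block does. Lemma 4 then completes the numbers $o_i$ to a $p\times p$ matrix of rank at most $r-2$, with entries bounded by $48Nr\le48p^2$.

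Append $\psi$, padded with zeros, as row $p+1$, and call the result $W_0$. Let $\Pi$ be an orthogonal projector on $\mathbb R^{p+1}$ of rank $r-1$ whose range contains the columns of $W_0$. The matrix $[W_0\ \ \Pi]$ has rank exactly $r-1$. Its nonzero singular values are at least one, since $W_0W_0^\top+\Pi\succeq\Pi$.

Let $A_i$ be the $(p+1)\times p$ matrix with a one at entry $i$, the padded vector $\Phi_i$ in row $p+1$, and zeros elsewhere. Define
$$B_i=\frac{[A_i\ \ 0]}{13nN},\qquad W=13nN\,[W_0\ \ \Pi].$$
Pad both to size $d\times d$ in the same way, keeping the first row and column zero. By (8), $\|B_i\|_F\le1$, and by construction
$$\langle B_i,W\rangle=o_i+\langle\Phi_i,\psi\rangle .$$

Take $K=d^5$ and $\sigma=d^{-14}$. For large $n$ we have $\|W\|_F\le13p\cdot48p^2\cdot d\le K$ and $(3/4)^n\le1/(2D)$. Since $D\le d^2/4$, we also have $\lambda\ge\sigma$ and $T\le d^{32}$. Hence $(\theta,B)$ is valid with high probability. The matrices $B_i$ are computed from the samples alone, in time $\operatorname{poly}(d)$.

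**Step 4: Removing the levels and completion of the proof.**

Suppose that, for all large $n$, an efficient learner has regret at most $D\sqrt T/128$ on all the instances just constructed.

For $0\le j\le n$, define a law $\mathcal H_j$ of $(\theta,B)$ as follows. The signs $\theta$ are uniform, levels $1,\dots,j$ follow Algorithm 2, and all later samples are uniform. Under $\mathcal H_0$, $B$ is independent of $\theta$. Under $\mathcal H_n$, the pair is valid with high probability. By Lemmas 1 and 2, Algorithm 1 distinguishes these two laws with advantage at least $1/8$.

Given challenge samples for Assumption 3, choose $j\in[n]$ and $\theta$ uniformly, and proceed as follows.

1. Run the levels before $j$ with keys of our own. This determines every $z_{i,j}$.
2. At level $j$, take $nD$ challenge samples and add the shifts $\frac Q2\mu$.
3. Use uniform samples at later levels, form $B$, and run Algorithm 1.

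The unknown key is never needed, since no later level uses $\hat z_{i,j}$. Noisy equations produce $\mathcal H_j$. Uniform samples remain uniform after the shifts, so they produce $\mathcal H_{j-1}$. Averaging over $j$ gives advantage at least $1/(8n)\ge n^{-2}$.

By (10), the running time is $\operatorname{poly}(d)=2^{O(n^\alpha\log n)}\le2^{n^\beta}$. This contradicts Assumption 3. Consequently, for infinitely many $n$, some instance has
$$R(T)>\frac{D\sqrt T}{128}\ge\frac{p^2\sqrt T}{128k4^{k+1}}=2^{-O(\sqrt{\log d})}d^2\sqrt T .$$
Finally, $d/r\ge\ell/(n2^k)=2^{\Theta(n^{2\alpha-1})}$. Both $\sqrt{\log d}$ and $(\log d)^\gamma$ are $o(n^{2\alpha-1})$ by the choice of $\alpha$. This gives the stated bound on $r$ and the second inequality of the theorem. $\square$

## Appendix C: Proof of Theorem 3

**Proof roadmap.** Step 1 shows that $\Theta\in\mathcal K$. Step 2 bounds the least-squares error over $\mathcal K$ by approximating its elements with low-rank matrices. Step 3 applies optimism.

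If $T_1\ge T$, the theorem follows from $R(T)\le2T$. Otherwise $\sqrt T>d^{13/8}$, and hence $T_1\ge d^2T^{5/13}$.

**Step 1: Subspace estimation.**

**Lemma 5.** *With probability $1-O(1/T)$, we have $\|\widehat\Theta-\Theta\|_F^2\le Crd^3\log(dT)/T_1$ and $\Theta\in\mathcal K$.*

*Proof.* By the matrix Chernoff bound (Tropp, 2012), the Gram matrix of the exploration arms dominates $\frac{c_0T_1}{2d^2}I$, except with probability $d^2\exp(-c_0T_1/(8d^2))=O(1/T)$.

Condition on such arms, and let $Z$ be the least-squares error. For unit vectors $u,v$, the variable $u^\top Zv$ is sub-Gaussian with variance proxy $2d^2/(c_0T_1)$. A union bound over two $1/4$-nets of size $9^d$ gives $\|Z\|_{\rm op}^2=O(d^2(d+\log T)/T_1)$, except with probability $1/T$.

The matrix $E=\Theta-\widehat\Theta$ has rank at most $2r$ and operator norm at most $2\|Z\|_{\rm op}$. This proves the first claim.

We have $\widehat U_\perp^\top\widehat\Theta=0$ and $\widehat\Theta\widehat V_\perp=0$. With $\Theta^+$ denoting the pseudoinverse,
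$$\widehat U_\perp^\top\Theta\widehat V_\perp=\widehat U_\perp^\top\Theta\,\Theta^+\Theta\widehat V_\perp=\widehat U_\perp^\top E\,\Theta^+E\,\widehat V_\perp .$$
Its nuclear norm is at most $\|E\|_F^2/\sigma\le S_\perp$. $\square$

**Step 2: Confidence bound.**

The next proof uses the PAC-Bayes form of the method of mixtures, as in Lee et al. (2024), with a prior adapted to $\mathcal K$.

**Lemma 6.** *Suppose $\Theta\in\mathcal K$. With probability at least $1-1/T$, we have $\|\widehat\Theta_t-\Theta\|_{V_t}^2\le H$ for all $t$.*

*Proof.* Put $J=\lceil(S_\perp\sqrt T/d)^{2/3}\rceil$ and $\rho=2S_\perp/\sqrt J+1/T$. The matrices of rank at most $2r+J$ and Frobenius norm at most $2$ have a $1/T$-net $\mathcal N$ of size at most $(18T)^{(2d+1)(2r+J)}$ (see Lu et al., 2021).

Let $A\in\mathcal K-\mathcal K$. Delete all but the top $J$ singular values of its block $\widehat U_\perp^\top A\widehat V_\perp$. This changes $A$ by at most $2S_\perp/\sqrt J$ in Frobenius norm, and leaves a matrix of rank at most $2r+J$ and norm at most $2$. Hence $A$ is within distance $\rho$ of $\mathcal N$.

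Write $S_t=\sum_{s<t}\eta_sX_s$ and $G_t(M)=\sum_{s<t}\langle X_s,M\rangle^2$. For fixed $M$, the process
$$\exp\big(\tfrac14\langle S_t,M\rangle-\tfrac1{32}G_t(M)\big)$$
is a nonnegative supermartingale starting at one. Average it over a prior $\pi$, the law of a uniform point of $\mathcal N$ plus independent $N(0,vI)$ noise, where $v=\rho/\sqrt T$. By Ville's inequality, the average stays below $T$ with probability at least $1-1/T$.

For $A\in\mathcal K-\mathcal K$, we have $\mathrm{KL}(N(A,vI)\,\|\,\pi)\le\log|\mathcal N|+\rho^2/(2v)$. The mean of $G_t$ under $N(A,vI)$ is at most $G_t(A)+vT$. On the event above, the Donsker–Varadhan inequality therefore gives, for all such $A$ and all $t$,
$$\tfrac14\langle S_t,A\rangle-\tfrac1{32}G_t(A)\le\log(T|\mathcal N|)+\frac{\rho^2}{2v}+\frac{vT}{32}\le\log(T|\mathcal N|)+\rho\sqrt T .$$

Take $A=\widehat\Theta_t-\Theta$. Comparing the squared losses of $\widehat\Theta_t$ and $\Theta$ gives $G_t(A)\le2\langle S_t,A\rangle+1/T$. Thus
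$$\|A\|_{V_t}^2\le4+G_t(A)=O\Big((r+J)\,d\log(dT)+S_\perp\sqrt{T/J}\Big).$$
By the choice of $J$, this is at most $H$. $\square$

**Step 3: Optimism and completion of the proof.**

On the events of Lemmas 5 and 6, the regret of a second-stage round is at most $2\sqrt H\|X_t\|_{V_t^{-1}}+1/T$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_t\|X_t\|_{V_t^{-1}}^2\le2d^2\log(1+T).$$
Exploration costs at most $2T_1$, and the failure events contribute $O(1)$. By the Cauchy–Schwarz inequality,
$$R(T)=\widetilde O\big(T_1+d\sqrt{HT}\big)=\widetilde O\Big(T_1+d^{3/2}\sqrt{rT}+d^{13/6}\,T^{2/3}\Big(\frac r{\sigma T_1}\Big)^{1/3}\Big).$$
Our choice of $T_1$ makes the last term at most $T_1$, which proves the theorem. $\square$
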